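# Recovering a Dendritic Tree from the Delivery Statistics of a Persistent Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistent run-and-pause model of dendritic transport assigns an absorption probability and a conditional mean first-passage time to every tip of a tree. For a binary tree with one trunk and $n$ tips, these are $2n-1$ independent numbers, as many as there are segment lengths. We ask whether they determine the tree, assuming exact data and known transport parameters. Let $\alpha$ and $\beta$ be the anterograde and retrograde persistence probabilities. If the branching pattern is known, $2\alpha-\beta<1$, and sister branches have unequal absorption probabilities, then at most $2^{n-1-c}$ trees fit the data, where $c$ is the number of terminal forks. For every pattern, this bound is attained on an open set of data. If the pattern is unknown and $|\alpha-\beta|$ is small enough, depending on $n$, there is an open set of data each point of which fits at least $(n-1)!$ patterns, including every tree shape. The variances of the arrival times remove both ambiguities. For all parameter values, the probabilities, means and variances determine the pattern and all segment lengths of almost every such tree.

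## 1 Introduction

Messenger RNA travels from the soma into the dendrites in directed runs interrupted by pauses (Song et al. 2018). Basnarkov (2026) modeled this motion by a Persistent Telegraph Process with Pauses (PTPP). For a given morphology, he calculated the probability of delivery to each tip and the corresponding conditional mean first-passage time (CMFPT). He found that, for long segments, the CMFPT is nearly proportional to distance under anterograde bias and nearly the same at all tips under retrograde bias. The calculation turns $2n-1$ lengths into $n-1$ independent probabilities and $n$ times. This equality of counts suggests the inverse question: how much of the morphology is recorded in what the synapses receive?

Earlier inverse results for trees use richer data or recover less. De la Peña et al. (2006) recover transition probabilities on a known tree from joint distributions of hitting time and place on two added boundary layers. An unknown metric tree is determined by its Dirichlet-to-Neumann matrix, given as a function of frequency (Avdonin and Kurasov 2008) or at zero frequency alone (Gernandt and Rohleder 2020). These data require sources at the tips. Multicast tomography recovers a tree from correlations between copies of one packet (Bhamidi et al. 2006), whereas a molecule reaches only one tip. Closest in subject, Shaebani et al. (2018) and Kreten et al. (2026) infer a few global parameters, such as depth and bias, from first-passage observations. The former also suggest using the second moment. To our knowledge, it has not been shown that a fixed number of moments per tip, from a single source, determines a tree of unknown pattern and unknown lengths.

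We prove three results for binary trees with one trunk:

1. For a known pattern and $2\alpha-\beta<1$, probabilities and CMFPTs generically leave at most one binary choice at each non-terminal branching point. All these choices can occur together (Theorem 1). The parameter range contains the whole retrograde regime and both pairs $(0.51,0.53)$ and $(0.53,0.51)$ used for neurons by Basnarkov (2026).
2. For sufficiently weak bias, depending on $n$, the same data can be compatible with every shape (Theorem 2).
3. With one more number per tip, the variance, almost every tree is determined (Theorem 3).

The method integrates the flux equations from the tips toward the soma. Working inward is the idea of leaf peeling (Avdonin and Kurasov 2008). The admittance recursion and the expansion in temporal moments come from cable theory (Rall 1959; Agmon-Snir and Segev 1993). The additional observation here is that each branch traces a plane curve whose second derivative depends only on position and on the probability the branch carries. Branching points are intersections of these curves.

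Section 2 develops the model and proves the theorems. Section 3 gives an exactly solvable example, and Section 4 concludes. Two lemmas on long segments are proved in the Supplementary Information.

## 2 Theoretical Model

### 2.1 PTPP model on a dendritic tree

A *tree* consists of a soma, one trunk segment, branching points with two daughters each, and tips labeled $1,\dots,n$, where $n\ge2$. The segment joining a node $x$ to its parent has length $l_x>0$. "Up" means toward the soma. We use the following terms.

- The *pattern* is the tree without its lengths. The *shape* is the pattern without its labels.
- The *crown* of $x$ is the part of the tree below $x$, with its lengths. It excludes the segment above $x$.
- A *terminal fork* is a branching point whose daughters are both tips.

The cargo runs at speed $v$, pauses at rate $\lambda$ and resumes at rate $\mu$. After a pause it keeps an anterograde direction with probability $\alpha$ and a retrograde direction with probability $\beta$, where $0<\alpha,\beta<1$. It starts by running out of the soma and is reflected there on each return. At a branching point it enters each of the three segments with probability $1/3$. The tips absorb. We treat this process directly. In the semi-Markov description, this corresponds to weighting the return times in each loop by their probabilities.

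From every state, absorption within a fixed time has probability bounded below. The absorption time $T$ therefore has an exponential tail, and

$$
\phi_s(z)=\mathbb E\big[e^{-zT};\ \text{absorption at } s\big]
=\pi_s\Big[1-\gamma_s z+\tfrac12(\gamma_s^2+V_s)z^2+\cdots\Big].
$$

Here $\pi_s$ is the absorption probability, $\gamma_s$ the CMFPT and $V_s$ the conditional variance. We call $(\pi_s,\gamma_s)_{s\le n}$ the *profile*. Open sets of profiles are understood within the constraint $\sum_s\pi_s=1$.

Put

$$
A=\frac{(1-\alpha)\lambda}{v},\quad B=\frac{(1-\beta)\lambda}{v},\quad k=A-B,\quad m=\frac{1+\lambda/\mu}{v},\quad \tau=\frac1\mu ,
$$

$$
q=\frac{\mu}{\mu+z}=1-\tau z+\cdots,\qquad \sigma=\frac{z+\lambda(1-q)}{v}=mz+\cdots .
$$

These definitions imply $\tau(A+B)<2m$.

Let $g_+$ and $g_-$ be the Laplace transforms of the anterograde and retrograde fluxes. Let $t$ be the distance measured upward from the lower end of a segment, and let a dot denote $d/dt$. Eliminating the paused states from the forward equations gives

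$$
\dot g_+=(\sigma+qA)g_+-qBg_-,\qquad \dot g_-=qAg_+-(\sigma+qB)g_- .
$$

In terms of $u=g_+$ and the net current $j=g_+-g_-$,

$$
\dot u=(\sigma+qk)u+qBj,\qquad \dot j=\sigma(2u-j). \tag{1}
$$

At tip $s$ one has $u=j=\phi_s$, and at the soma $j=1$. At a branching point the three outgoing fluxes have a common value $J$, and current is conserved. With subscripts $1,2$ for the upper ends of the daughter segments,

$$
u_1=u_2=J,\qquad j=j_1+j_2,\qquad u=J+j. \tag{2}
$$

We call $u_1=u_2$ the *matching condition*. The other two relations give the initial values on the parent segment.

The ratio $Y=j/u$ satisfies

$$
\dot Y=2\sigma(1-Y)-qY(k+BY). \tag{3}
$$

It starts from $1$ at a tip and from $S/(1+S)$ at a branching point, where $S=Y_1+Y_2$. Thus $Y$ depends only on $t$ and the crown below. The function $1-Y$ is the transform of the return time of a cargo sent downward, restricted to the event of return. Hence

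$$
Y=a+bz+\cdots,\qquad 0<a\le1,\quad b\ge0 .
$$

**Lemma 1.** *Power series $\psi_s$ with positive constant terms equal the $\phi_s$ of a tree modulo $z^N$ if and only if upward integration from the tip values $\psi_s$ satisfies all matching conditions and the soma condition modulo $z^N$.*

*Proof.* Necessity is clear. Conversely, the true $u$ and $j$ have positive constant terms, so they are invertible series. By linearity and induction from the tips, matching forces $\psi_s/\phi_s$ to be the same for all tips of a crown. The soma condition makes this ratio equal to $1$. ∎

### 2.2 Relationships for probabilities and mean times

Write $u=U-Mz+\cdots$ and $j=P(1-\eta z+\cdots)$, and put $r=U/P=1/a\ge1$. The constant $P$ is the total absorption probability of the tips below the segment. Equation (1) gives

$$
\dot U=kU+BP,\qquad \dot M=kM+BP\eta-mU+\tau\dot U,\qquad \dot\eta=-m(2r-1). \tag{4}
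$$

The soma condition becomes $\eta=0$. Since $\dot\eta\le-m$, it has exactly one solution for the trunk length if $\eta>0$ at the lower end of the trunk, and none otherwise.

On terminal segments $\dot U=APe^{kt}>0$. The inequality $\dot U>0$ holds on all segments if

$$
2\alpha-\beta<1,\qquad\text{that is,}\qquad B<2A. \tag{5}
$$

This is clear for $k\ge0$. For $k<0$, the equilibrium $r^*=B/|k|$ of $\dot r=kr+B$ exceeds $2$. The inequality $r<r^*$ holds at the tips and is preserved along segments. It is also preserved at branching points, where $r=1+r_1r_2/(r_1+r_2)<1+r^*/2$.

Wherever $\dot U>0$, regard $M$ as a function of $U$. From (4), $\ddot U=k\dot U$ and $\ddot M-k\dot M=\tau k\dot U-m(A+B)U$. Therefore

$$
U\frac{d^2M}{dU^2}=-F\Big(\frac UP\Big),\qquad F(r)=m(A+B)\xi^2-\tau k\xi,\qquad \xi=\frac{r}{kr+B}. \tag{6}
$$

The function $F$ is strictly increasing. Indeed, $\xi$ increases with $r$ from the value $1/A$, so $dF/d\xi>2m-\tau k>0$.

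Next define

$$
h=\frac MU-\frac{dM}{dU}=-U\frac{d}{dU}\Big(\frac MU\Big)=\frac{m+Bb}{k+Ba}-\tau . \tag{7}
$$

The last form follows from the coefficient of $z$ in $\dot u/u=\sigma+qk+qBY$. By (6), $d(rh)/dr=F(r)$. Consequently

$$
H=rh-\int_1^rF(r')\,dr' \tag{8}
$$

is constant along a segment and depends only on the crown below it.

On terminal segments, $h$ is one and the same function of $r$. At $r=1$ one has $F-h=mB/A^2+\tau B/A>0$, and the derivative of $r(F-h)$ is $rF'>0$. Hence

$$
r\frac{dh}{dr}=F-h>0\qquad\text{on terminal segments, for all }\alpha,\beta. \tag{9}
$$

### 2.3 Trees with a common profile

#### 2.3.1 Known branching pattern

Call a branching point *unbalanced* if $P_1\ne P_2$. Since $P_1r_1=P_2r_2$, this is equivalent to $r_1\neq r_2$. Under (5), it holds for almost all lengths.

**Theorem 1.** *Assume $2\alpha-\beta<1$, and fix a pattern with $n$ tips and $c$ terminal forks. A profile for which all branching points are unbalanced is produced by at most $2^{n-1-c}$ trees with this pattern. There is a nonempty open set of profiles each produced by exactly $2^{n-1-c}$ such trees.*

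*Proof. Upper bound.* Suppose that the crowns of two sisters have been chosen. Together with the profile, they determine curves $M_1(U)$ and $M_2(U)$. Matching modulo $z^2$ means that the two segments end at a common point of these curves. That point determines both lengths.

By (6),

$$
U\,(M_1-M_2)''=F(U/P_2)-F(U/P_1),
$$

which never vanishes. The curves therefore meet at most twice. At a terminal fork, (7) and (9) show that the derivative of $(M_1-M_2)/U$ never vanishes. There is then at most one zero, and it is simple. The trunk length is unique, so the bound follows.

*A tree with double zeros.* Call a crown *folded* if all its branching points are unbalanced and $h_1=h_2$ at every one that is not a terminal fork. At such a point $M_1-M_2$ has a zero of order exactly two. We claim that every pattern with at least two tips has folded crowns with infinitely many values of $H$. The following lemma is proved in the Supplementary Information.

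**Lemma 2.** *Assume (5).*

*(a) Above any crown, $h(t)\to h_\infty$ as $t\to\infty$, and $h(t)<h_\infty$ for large $t$. The limit $h_\infty\le\infty$ does not depend on the crown.*

*(b) Fix the crowns of two sisters. The value of $H$ above their parent is strictly increasing in each of their segment lengths $l_1,l_2$, once both are large enough.*

For a terminal fork, the claim follows from (b) by taking large $l_1\ne l_2$. Otherwise, at least one daughter is a branching point, so by induction we can choose folded daughter crowns with $H_1\ne H_2$. By (a) and continuity, there are pairs $(l_1,l_2)$, with both entries arbitrarily large, for which $h_1=h_2$. Equation (8) then forces $r_1\ne r_2$. The new crown is folded, and (b) gives infinitely many values of $H$. This proves the claim.

*Splitting the double zeros.* Add a trunk to a folded crown of the given pattern. List its $N=n-1-c$ non-terminal branching points as $w_1,\dots,w_N$, with ancestors before descendants. We construct, for $i=0,\dots,N$, a profile with $2^i$ distinct realizations. In each of them the zeros at $w_1,\dots,w_i$ are simple, and the crowns of $w_{i+1},\dots,w_N$ are the original ones. The original tree serves for $i=0$.

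For the next step, add $\varepsilon$ to $\gamma_s$ at every tip of the first daughter branch of $w_{i+1}$. Modulo $z^2$, this multiplies the fluxes in that branch by $1-\varepsilon z$. Matching inside the branch is preserved, and $M_1$ becomes $M_1+\varepsilon U$. For small $\varepsilon$ of the appropriate sign, the double zero at $w_{i+1}$ splits into two nearby simple zeros.

The only other affected branching points are ancestors of $w_{i+1}$. Their zeros are simple, so they persist by the implicit function theorem, as does the trunk length. Each realization thus yields two, and for small $\varepsilon$ all are distinct.

After $N$ steps there are $2^N$ realizations with only simple zeros. They persist under all small changes of the profile. ∎

#### 2.3.2 Unknown branching pattern

**Theorem 2.** *Fix $n,\lambda,\mu,v$ and $\beta$. If $|\alpha-\beta|$ is sufficiently small, there is a nonempty open set of profiles each produced by trees of at least $(n-1)!$ different patterns. Every shape with $n$ tips occurs among these patterns.*

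*Proof. The patterns.* Call a pattern *seeded* if, at every branching point, the two largest labels below it lie in different daughter branches. Up to reversal of the labels, these are the Lyndon trees of algebraic combinatorics (see Wachs 1998). Every shape has a seeded labeling: send the two largest labels to different daughters, distribute the rest arbitrarily, and repeat. The number of seeded patterns satisfies

$$
N_1=1,\qquad N_n=\sum_{i=1}^{n-1}\binom{n-2}{i-1}N_iN_{n-i},
$$

so $N_n=(n-1)!$. We realize all of them with one profile.

*Rescaling.* For $\delta>0$ put

$$
U=\frac{\tilde U}{\delta},\qquad M=\frac{2m}{B\delta^3}\tilde M,\qquad (\eta,\gamma_s)=\frac{2m}{B\delta^2}(\tilde\eta,\tilde\gamma_s),\qquad k=B\delta\kappa .
$$

Equations (4) become

$$
\frac{d\tilde M}{d\tilde U}=\frac{\kappa\tilde M+P\tilde\eta-\delta\tilde U/2}{P+\kappa\tilde U}+\frac{\tau B\delta^2}{2m},\qquad
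\frac{d\tilde\eta}{d\tilde U}=-\frac{\tilde U/P-\delta/2}{P+\kappa\tilde U}. \tag{10}
$$

A tip starts from $(\tilde U,\tilde M,\tilde\eta)=(\delta\pi_s,\delta\pi_s\tilde\gamma_s,\tilde\gamma_s)$. At a branching point, $\tilde\eta$ is averaged with weights $P_1,P_2$, and $(\tilde U,\tilde M)$ then increases by $\delta P(1,\tilde\eta)$. All these rules are smooth at $\delta=\kappa=0$. For the moment we allow (10) to be integrated in either direction, and we check positivity of the lengths at the end.

At $\delta=\kappa=0$, the curve of tip $s$ is $\tilde M=\tilde\gamma_s\tilde U-\tilde U^3/(6\pi_s^2)$. A parent curve leaves the intersection of its daughter curves with their weighted mean slope. Put $\nu_s=1/(3\pi_s^2)$, take $C>\max_s\nu_s$, and choose

$$
\tilde\gamma_s=C+\nu_s/2+\varepsilon\zeta_s ,
$$

with $\pi_s$ and $\zeta_s$ specified below. For $\varepsilon=0$, every tip curve passes through $(1,C)$, with slope $C-\nu_s$.

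Let a bar denote the $\pi$-weighted mean over a set of tips. Suppose that $\bar\nu_I\ne\bar\nu_{I'}$ at each branching point $w$, where $I,I'$ are the tip sets of its daughters. Then all intersections at $(1,C)$ are transversal, so their positions $\tilde U_w$ depend smoothly on all parameters. By induction from the tips, at $\delta=\kappa=0$ the curve of a branch with tip set $I$ satisfies, for bounded $\theta$,

$$
\tilde M_I(1+\varepsilon\theta)=C+\varepsilon\big[\bar\zeta_I+(C-\bar\nu_I)\theta\big]+O(\varepsilon^2).
$$

The induction step uses the fact that a weighted mean of two lines passes through their intersection. Hence

$$
\tilde U_w=1+\varepsilon\theta_w+O(\varepsilon^2),\qquad \theta_w=\frac{\bar\zeta_I-\bar\zeta_{I'}}{\bar\nu_I-\bar\nu_{I'}} . \tag{11}
$$

*Choice of the profile.* Take $\nu_s=\nu_0(1+\omega R^s)$ and $\zeta_s=\nu_0\omega R^{2s}$, where $\omega>0$ and $\nu_0$ is fixed by $\sum_s\pi_s=1$. As $\omega\to0$, the weights become uniform. In a seeded pattern, let $i\in I$ and $i'\in I'$ be the two largest labels below $w$, with $i>i'$, and put $\varrho=|I|/|I'|$. Then

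$$
\lim_{\omega\to0}\theta_w=\frac{R^{2i}+O(R^{2i'})}{R^i-\varrho R^{i'}(1+O(1/R))}=R^i+\varrho R^{i'}\big(1+O(1/R)\big).
$$

For large $R$, the denominator is nonzero. If the daughter containing $i$ is a branching point, its value is $R^i+O(R^{i'-1})$. For the other daughter, the value is $O(R^{i'})$. Thus, for large $R$ and then small $\omega$, the numbers $\theta_w$ increase strictly toward the soma in every seeded pattern.

Fix $\varepsilon>0$ so small that the $\tilde U_w$ are positive and increase strictly toward the soma, and that $\tilde\eta>0$ at the lower end of the trunk. These are finitely many strict inequalities. They persist, with the jumps $\delta P$ included, for a small fixed $\delta>0$, all small $|\kappa|$ and all nearby profiles. Since $\dot U=B(P+\kappa\tilde U)>0$, all lengths are positive. Lemma 1 completes the proof. ∎

The permitted anterograde bias must depend on $n$. For $k<0$, the argument following (5) gives $1\le r\le\max(2,B/|k|)$. Each daughter therefore receives a share of probability bounded away from $0$ and $1$. A comb then has a tip whose probability is exponentially small in $n$. In a tree with $\lceil\log_2n\rceil$ generations, all probabilities exceed a fixed negative power of $n$. For large $n$, these two shapes share no profile.

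### 2.4 Reconstruction from the variances

**Theorem 3.** *Fix any $\lambda,\mu,v>0$, any $\alpha,\beta\in(0,1)$ and any pattern. For Lebesgue-almost every choice of lengths, no other tree, of any pattern, has the same $(\pi_s,\gamma_s,V_s)_{s\le n}$.*

We work in $\mathcal R=\mathbb R[z]/(z^3)$, identified with $\mathbb R^3$. Call a crown *nondegenerate* if $k+Ba\neq0$ on the segment above it, so that $U$ and $a$ are strictly monotone there. Tips are nondegenerate. If two sister crowns are nondegenerate, the initial value of $a$ above their parent is strictly monotone in $l_1$. By induction, all crowns are nondegenerate for almost all lengths.

Let $j_x$ be the current at the lower end of the segment above $x$. The next lemma is proved in the Supplementary Information.

**Lemma 3.** *(a) Let $x$ be a branching point whose daughters have fixed nondegenerate crowns. The map from $(l_1,l_2,l_x)$ to the value $Y\in\mathcal R$ at the upper end of the segment above $x$ has rank three at some point.*

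*(b) Let $x',y'$ be sisters. Let $x$ equal or lie below the first daughter of $x'$, and let $y$ equal or lie below $y'$. Suppose that $y'$ and the second daughter of $x'$ have nondegenerate crowns, and let $l_2$ be the segment length of that daughter. With all other lengths fixed, the map $(l_2,l_{x'},l_{y'})\mapsto j_x/j_y\in\mathcal R$ has rank three at some point.*

Both maps are real analytic on $(0,\infty)^3$. Their Jacobians therefore vanish only on null sets, and preimages of null sets are null.

*Proof of Theorem 3.* Let $u_x(t)$ be the flux on the segment above $x$, continued by (1) to all $t>0$. We show that almost every tree has the following property.

> If $x$ and $y$ have disjoint crowns and $u_x(t_1)=u_y(t_2)$ in $\mathcal R$ for some $t_1,t_2>0$, then $x$ and $y$ are sisters and $(t_1,t_2)=(l_x,l_y)$.

Let $E(t)$ be the fundamental matrix of (1), with $E(0)$ the identity. There are three cases.

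*Sister tips.* Almost surely $l_x\ne l_y$, so $\pi_x\ne\pi_y$. Uniqueness follows from (7) and (9), as in Theorem 1.

*Sisters, with $x$ a branching point.* Put $d_1=t_1-l_x$ and $d_2=t_2-l_y$. Let $Y_x,Y_y$ be the values at the true upper ends. After division by the common flux $J$, the equation reads

$$
E_{11}(d_1)+E_{12}(d_1)Y_x=E_{11}(d_2)+E_{12}(d_2)Y_y .
$$

If $d_1=0$, strict monotonicity of $U$ gives $d_2=0$. If $d_1\ne0$, then $E_{12}(d_1)$ is invertible, because its constant term is $B\int_0^{d_1}e^{kt}dt$. The equation then expresses $Y_x$ as a smooth function of $(d_1,d_2)$, for fixed $Y_y$. This confines $Y_x$ to a null subset of $\mathcal R$. Since $Y_x$ and $Y_y$ depend on disjoint sets of lengths, Lemma 3(a) and Fubini's theorem exclude this almost surely.

*Non-sisters.* After exchanging $x$ and $y$ if necessary, they are placed as in Lemma 3(b). The functions $u_x(t)/j_x$ and $u_y(t)/j_y$ depend only on the crowns of $x$ and $y$. With these crowns fixed, the equation confines $j_x/j_y$ to a smooth image of the $(t_1,t_2)$ quadrant, which is null in $\mathcal R$. None of the three lengths in Lemma 3(b) belongs to either crown. Lemma 3(b) and Fubini's theorem exclude this case almost surely.

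There are finitely many pairs $x,y$, so the property holds almost surely. Suppose that a second tree has the same data. We show by induction from the tips that each of its crowns is a crown of the first tree. If two of its sister crowns are those of $x$ and $y$, the fluxes above them equal $u_x$ and $u_y$ in $\mathcal R$. Its matching condition and the property show that $x$ and $y$ are sisters in the first tree, with the same segment lengths. This completes the induction. Finally, (4) fixes the trunk length. ∎

The proof gives a reconstruction procedure. Begin with the $n$ tips, and join two crowns whenever their continued fluxes meet in $\mathcal R$. For almost every tree, each join is correct, and a join is available until one crown remains. At most $(n-1)^2$ pairs are tested, each through three equations in two unknowns.

The exceptional set cannot be removed by using any fixed number of moments. Consider complete binary trees with $d$ generations of branching and lengths that depend only on the generation. All tips have the same arrival law. Its first $d$ moments define a continuous map from an open subset of $\mathbb R^{d+1}$ to $\mathbb R^d$, which cannot be injective.

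## 3 Numerical example

Theorem 1 first allows two solutions at $n=3$. Take $\alpha=\beta=1/2$, $\lambda=6$ and $\mu=v=3$, in arbitrary units. Then $A=B=m=1$ and $\tau=1/3$. On each segment, (4) gives $\dot r=1$ and

$$
\eta=K-r^2+r,\qquad \frac MU=K+\frac Lr-\frac{r^2-1}{3},
$$

with constants $K$ and $L$. On a terminal segment, $K=\gamma_s$ and $L=0$. Let tips 1 and 2 be sisters, and prescribe

$$
\pi=\Big(\frac5{12},\frac5{36},\frac49\Big),\qquad \gamma=(1988,\ 2852,\ 1880).
$$

Matching at the terminal fork gives $r_1=18$ and $r_2=54$. By (2), the internal segment starts at $r=14.5$, with $K=1454.75$ and $L=6561$. At its junction with the segment of tip 3 one has $r_3=5r/4$, and matching becomes

$$
r^3-2268r+34992=(r-18)(r-36)(r+54)=0 .
$$

Both positive roots exceed $14.5$, and both admit a trunk.

| Tree | Trunk | Internal segment | $l_1$ | $l_2$ | $l_3$ | Soma-to-tip distances |
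|---|---|---|---|---|---|---|
| I | 26.5 | 3.5 | 17 | 53 | 21.5 | 47, 83, 48 |
| II | 1.5 | 21.5 | 17 | 53 | 44 | 40, 76, 45.5 |

The profiles agree exactly, although one trunk is more than seventeen times as long as the other. Evaluating (1) to second order separates the trees: $V_1-V_3$ is larger in tree II by about $2.3\times10^5$.

## 4 Conclusions

Absorption probabilities and CMFPTs supply as many numbers as a binary tree has lengths, but they need not determine it. For a known pattern and $2\alpha-\beta<1$, the largest generic ambiguity is exactly $2^{n-1-c}$. For sufficiently weak bias, a profile may exclude no shape at all. Adding the variances determines almost every tree, for either direction of bias.

All matching conditions are unchanged when the $\phi_s$ are multiplied by a common factor. Everything except the trunk is therefore recovered from ratios of probabilities and differences of means and variances. In particular, an unknown independent release delay with finite variance affects only the inferred trunk. This also bears on the retrograde regime of Basnarkov (2026). The large common part of the CMFPTs is needed only for the trunk, while their small differences enter the recovery of all other segments.

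The results concern exact data, and no bound on sensitivity to measurement error is proved. The trees constructed in Theorem 2 have internal segments that are short compared with their terminal segments, and the permitted bias is not quantified. It remains open whether that theorem extends to every retrograde bias, and what the sharp count is when $2\alpha-\beta\ge1$.

# Supplementary Information

## A Long-segment asymptotics

Fix a nondegenerate crown and write $Y=a+bz+ez^2$ in $\mathcal R$. Differentiating (3) gives

$$
\dot Y(t)=\dot Y(0)\exp\Big[-\int_0^t(qk+2qBY+2\sigma)\,dt'\Big]. \tag{S1}
$$

The coefficient of $z$ in the integrand is

$$
2m+2Bb-\tau(k+2Ba)\ge2m-\tau(A+B)>0 .
$$

Hence $\dot Y=\dot a\,(1-\varphi z+\cdots)$ with $\varphi(t)\to+\infty$.

**Asymmetric persistence.** Let $k\ne0$. Since $\dot a=-a(k+Ba)$, the coefficient $a$ converges exponentially fast to $a^*=\max(0,-k/B)$. Each higher coefficient obeys a linear equation with damping $k+2Ba\to|k|$ and a forcing term polynomial in the lower coefficients. Thus $Y$ converges to a limit $Y^*$, with $b^*=2m(1-a^*)/|k|$. By (S1), $\varphi/t$ has a finite positive limit, and

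$$
\dot Y=\dot a\Big[1-\varphi z+\big(\tfrac12\varphi^2+O(t)\big)z^2\Big]. \tag{S2}
$$

**Symmetric persistence.** Let $k=0$. Solving successively

$$
\dot a=-Ba^2,\qquad \dot b=-2Bab+2m+o(1),\qquad \dot e=-2Bae-Bb^2+O(t)
$$

gives, componentwise,

$$
(a,b,e)\sim\Big(\frac1{Bt},\ \frac{2mt}3,\ -\frac{4m^2Bt^3}{45}\Big),\qquad
(\dot a,\dot b,\dot e)\sim\Big(-\frac1{Bt^2},\ \frac{2m}3,\ -\frac{4m^2Bt^2}{15}\Big). \tag{S3}
$$

In both cases the three coefficients of $\dot Y$ have different orders of growth. Therefore *the vectors $\dot Y(t)$, $t>0$, span $\mathcal R$.*

**Branching points.** Let $x$ be a branching point, and write $S=Y_1(l_1)+Y_2(l_2)=S_0+S_1z+\cdots$. Consider $Y$ at the upper end of the segment above $x$. By (3), its partial derivatives with respect to $l_1,l_2,l_x$, evaluated at $l_x=0$, are

$$
\frac{\dot Y_1}{(1+S)^2},\qquad\frac{\dot Y_2}{(1+S)^2},\qquad-\frac{X}{(1+S)^2},\qquad\text{where } X=qS(k+AS)-2\sigma(1+S). \tag{S4}
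$$

The first two coefficients of $X$ are

$$
X_0=S_0(k+AS_0),\qquad X_1=S_1(k+2AS_0)-\tau X_0-2m(1+S_0).
$$

For $k\ne0$, letting $l_1,l_2\to\infty$ gives $S\to2Y^*$ and the following limits.

| Parameters | Limit of $X_0$ | Limit of $X_1$ |
|---|---|---|
| $k>0$ | $0$ | $2m$ |
| $k<0,\ B\ne2A$ | $2a^*k(1-2A/B)\ne0$ | finite |
| $B=2A$ | $0$ | $-2m$ |

## B Proof of Lemma 2

Under (5), $k+Ba>0$ and $\dot a<0$ on every segment. In particular, $X_0>0$.

(a) For $k\le0$, one has $k+Ba\to0$, so $h\to\infty$ by (7). For $k>0$, one has $r\to\infty$ and $\xi=1/k-B/(k^2r)+O(r^{-2})$. Hence $F=F_\infty-D/r+O(r^{-2})$, with constants $F_\infty$ and $D>0$ independent of the crown. Equation (8) gives

$$
h=F_\infty-D\,\frac{\log r}{r}+O(1/r),
$$

which approaches $F_\infty$ from below.

(b) By (7) and (8), $H$ is a function of $(a,b)$ with $\partial_bH=B/[a(k+Ba)]>0$. It is constant along segments, so $\partial_aH=-(\dot b/\dot a)\,\partial_bH$. The ratio of the first-order coefficient of a series to its constant term is additive under multiplication. It follows from (S4) that

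$$
\frac{\partial H}{\partial l_i}=\partial_bH\;\frac{-\dot a_i}{(1+S_0)^2}\Big(\varphi_i+\frac{X_1}{X_0}\Big),\qquad i=1,2.
$$

Since $\varphi_i\to\infty$, it suffices to bound $X_1/X_0$ below when both lengths are large. For $k\ne0$, this follows from the first two rows of the table. For $k=0$, (S3) gives

$$
2AS_0S_1\sim\frac{4m}3(l_1+l_2)\Big(\frac1{l_1}+\frac1{l_2}\Big)\ge\frac{16m}3 .
$$

The remaining terms of $X_1$ tend to $-2m$, so $X_1>0$ eventually. ∎

## C Proof of Lemma 3

In each part, we find a nonzero Jacobian with one length equal to zero. By continuity, it remains nonzero when that length is small and positive.

(a) By (S4), it suffices to make $\dot Y_1,\dot Y_2,X$ linearly independent.

Let $k\ne0$. Divide their determinant by $\dot a_1\dot a_2\varphi_2^2/2$ and let $l_2\to\infty$. By (S2), the second vector tends to $z^2$. Up to sign, the determinant tends to $X_1+\varphi_1X_0$, evaluated at $S=Y_1+Y^*$.

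Now let $l_1\to\infty$. In the second row of the table, this expression is unbounded. In the other two rows, $X_0$ vanishes exponentially while $\varphi_1$ grows linearly, so the expression tends to $\pm2m$. It is therefore nonzero for large $l_1$.

Let $k=0$, and take $l_1=t$ and $l_2=2t$. Divide the three coefficients of each vector by $1/(4Bt^2)$, $2m/3$ and $4m^2Bt^2/15$, respectively. By (S3), the vectors tend to

$$
(-4,1,-1),\qquad(-1,1,-4),\qquad(9,6,6).
$$

Their determinant is $-135$.

(b) Let $J$ be the outgoing flux at the parent of $x'$ and $y'$. Put $G_x=J/j_x$ and $G_y=J/j_y$, so that $j_x/j_y=G_y/G_x$. Each of $G_x,G_y$ depends only on the lengths in its own branch. With $S$ evaluated at $x'$, (2) gives

$$
G_x=G_0\big[E_{11}(l_{x'})(1+S)+E_{12}(l_{x'})S\big],
$$

where $G_0$ does not depend on the three lengths being varied. At $l_{x'}=0$, the derivatives of $\log G_x$ with respect to $l_2$ and $l_{x'}$ are

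$$
\frac{\dot Y_2}{1+S}\qquad\text{and}\qquad\frac{\sigma+qk+(\sigma+qA)S}{1+S}.
$$

Comparing the first two coefficients of the numerators, these vectors are independent whenever

$$
m(1+S_0)+AS_1+(\varphi_2-\tau)(k+AS_0)\ne0 .
$$

This holds for large $l_2$. For $k\ge0$, the expression is eventually positive. For $k<0$, the first two terms have a finite positive limit. The factor $k+AS_0$ converges exponentially fast, so the last term tends to $0$ or to $\pm\infty$.

Fix such an $l_2$. The two derivatives span a plane that does not depend on $l_{y'}$. The remaining derivative is

$$
\frac{\partial\log G_y}{\partial l_{y'}}=\sigma+qk+qB\,Y(l_{y'}),
$$

with $Y$ taken on the segment above $y'$. If it lay in that plane for every $l_{y'}$, so would all the vectors $qB\dot Y(t)$. These vectors span $\mathcal R$, which is a contradiction. The rank is therefore three for some $l_{y'}$. ∎
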